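# Identifying Finite Memory Machines of Minimal Order: Sharp Bounds on String Length and Training Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of learning a machine from labeled strings depends on how long the strings must be and on how many are needed. Giles, Horne and Lin proved that a finite memory machine (FMM) of minimal order and depth $d$ is identified by the complete set of strings of length at most $d+1$. They gave no bound on $d$. We determine both costs in terms of the number of states $N$. Every minimal order FMM has depth $O(\log N\log\log N)$, and for equal input and output orders the largest depth is $(1+o(1))\log_2N\,\log_2\log_2N$. The complete set can therefore have superpolynomial size. Nevertheless, $O(N\log N)$ random strings, each labeled only by its last output, identify any minimal order FMM exactly with high probability. For equal orders, no learner can improve this number by more than a constant factor. With a further factor of $\log\log N$ in the number of strings, the machine is recovered in time nearly linear in $N$.

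## 1 Introduction

### 1.1 Background

A finite memory machine computes each output from a window of recent inputs and outputs (Kohavi, 1978). It is the Boolean counterpart of a recurrent network with tapped delay lines (Narendra and Parthasarathy, 1990). Giles, Horne and Lin (1994; 1995) studied the FMMs of *minimal order*, which have as many states as their delay lines permit. They constructed such machines by the Group Linking Method, and proved that all strings of length at most $d+1$ suffice to identify one of depth $d$. The same guarantee appears in (Lin and Giles, 2007), and we know of no stronger one for this class.

That guarantee uses $2^{d+2}-2$ strings, so its value depends on the depth. Giles et al. expected the depth to be low in general. They also observed, on a machine with 512 states, that a small random part of the complete set gave perfect generalization. We find the largest possible depth, and we prove that a small random training set suffices for every machine in the class.

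### 1.2 Summary of Results

Table 1 compares the guarantees. Throughout, $\log$ has base 2.

| | Giles et al. | Upper bound proved here | Worst-case lower bound proved here |
|---|---|---|---|
| String length | $d+1$ | $O(\log N\log\log N)$; for equal orders, $(1+o(1))\log N\log\log N$ | $(1-o(1))\log N\log\log N$ |
| Number of strings | $2^{d+2}-2$, which we show can be $N^{(1+o(1))\log\log N}$ | $O(N\log N)$ random strings | $\Omega(N\log N)$ random strings |

Table 1: Exact identification of a minimal order FMM with $N$ states. The lower bounds are for equal input and output orders.

The formal statements and all proofs are in the Appendix.

## 2 Properties of Finite Memory Machines

### 2.1 Machines with Tapped Delay Lines

Fix an input order $n\ge1$ and an output order $m\ge1$. Put $r=\max(n,m)$ and $N=2^{n+m}$, so that $r\le\log N\le2r$.

**Definition 1** An *$(n,m)$-machine* is a table $\lambda:Q\times\{0,1\}\to\{0,1\}$, where $Q=\{0,1\}^{n+m}$. At step $k\ge1$ it is in the state
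$$x(k)=\big(u(k-n),\dots,u(k-1),\;y(k-m),\dots,y(k-1)\big),$$
reads $u(k)$, and outputs $y(k)=\lambda(x(k),u(k))$. The initial state $x(1)=q_0$ is the zero vector. The *label* of a string of length $k$ is $y(k)$. The machine has *minimal order* if all $N$ states are reachable and pairwise inequivalent. Its *depth* is the largest distance from $q_0$ to a state. □

As in (Giles et al., 1994), the learner knows the orders and the initial state. We call $e(k)=(x(k),u(k))$ the *transition* used at step $k$. There are $2N$ transitions.

### 2.2 Groups and Linked Machines

A *letter* is a pair consisting of an input bit and an output bit. Step $k$ discards the *old letter* $a(k)=(u(k-n),y(k-m))$ and appends the *new letter* $b(k)=(u(k),y(k))$. The remaining $n+m-2$ bits form the *group* $g(k)$. Thus
$$x(k)=(a(k),g(k)),\qquad x(k+1)=(g(k),b(k)).$$
The *row* of a state $x$ is the function $\lambda(x,\cdot)$.

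**Definition 2** A machine is *linked* if the four states of each group have four different rows. □

These are the machines of the Group Linking Method. Theorem 1 of (Giles et al., 1994) says that every linked machine has minimal order. The converse is immediate, since two states with the same group and row have the same outputs and successors. We use the two terms interchangeably.

### 2.3 Grammatical Inference and Random Walks

Identification from complete sets goes back to Trakhtenbrot and Barzdin (1973). A teacher who knows the target can choose a much smaller set (Gold, 1978). For our class, one string per transition is enough, as is implicit in the proof of Giles et al. Our strings are drawn without knowledge of the target. In that setting Occam's razor (Blumer et al., 1987) gives error $\epsilon$ from $O(N/\epsilon)$ strings. Distinct machines can disagree with probability $O(1/N)$, so this yields at best a quadratic bound for exact identification.

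Other work on random strings assumes a label at every step (Freund et al., 1997) or access to the final state (Angluin and Chen, 2015). Cheng (2026) learns most random automata in polynomial time from one label per string. That guarantee concerns random transition tables, whereas ours holds for every minimal order FMM. Hanneke et al. (2026) compare final and intermediate labels for general autoregressive classes.

Random inputs turn an FMM into a Markov chain on a shift register. Mixing times are known for particular chains of a related kind with linear updates (Chung et al., 1987; Diaconis and Graham, 1992; Levin and Tankala, 2021). Here the feedback may depend on the group in an arbitrary way.

## 3 Identifying Finite Memory Machines

### 3.1 Length of the Strings

Every minimal order FMM has depth at most $2r(\log(n+m)+1)$. For $n=m\ge2$, the largest depth $D(n)$ satisfies
$$2n(\log n-\log\log n-7)\;\le\;D(n)\;\le\;2n(\log n+2).$$
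Moreover, two different minimal order machines agree on all strings shorter than $D(n)$. Strings of this length are therefore needed however the training set is chosen. This is Theorem 1.

### 3.2 Training Set

A *random string* is obtained by choosing a length uniformly from $\{1,\dots,L\}$ and then choosing its bits uniformly. The training set consists of $M$ independent random strings and their labels. Put
$$\tau=2r\big(\lceil\log(n+m)\rceil+3\big),$$
and let $L\ge2\tau$. Theorem 2 shows that if
$$M\ge768\,N\big(r+\ln(1/\eta)\big),$$
then with probability at least $1-\eta$ the target is the only $(n,m)$-machine consistent with the training set. The competing machines need not have minimal order. Theorem 3 shows that, for $n=m$ and $L\le N^{1/10}$, no learner succeeds on all targets with $(N\ln N)/100$ strings.

### 3.3 Training Algorithm

The following *propagation procedure* adapts the table-filling argument of Giles et al. to data in which the labels of prefixes are missing. Initially all entries of $\lambda$ are unknown.

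1. Run each training string from $q_0$ for as long as its transitions have known entries.
2. If a string meets an unknown entry before its last step, place it on a waiting list for that entry.
3. If it meets an unknown entry at its last step, set that entry to the label, and resume the strings waiting there.

Every recorded entry is correct, by induction. Each symbol is processed a bounded number of times, so the procedure takes $O(ML+N)$ word operations. With $L=2\tau$, Theorem 2 shows that $O(N\log N\log\log N)$ strings fill the table with probability at least $1-1/N$.

### 3.4 Discussion of the Results

A recurrent network with these taps, zero initial values and a hard-limited output is an $(n,m)$-machine. If it fits a training set of the size in Section 3.2, then with high probability it is correct on strings of every length. This holds for any number of hidden nodes. We do not prove that gradient descent finds such a fit.

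Our distribution gives equal weight to each length, whereas the experiments of Giles et al. sampled from the complete set. Our constants are not optimized, and for their small, shallow examples the complete set is smaller than our bound. The gain is a nearly linear guarantee for the entire class.

## 4 Conclusions

The complete set of strings can be superpolynomially large for a minimal order FMM, yet $O(N\log N)$ random strings identify the machine. For equal orders we have determined the necessary length asymptotically and the necessary number of random strings up to a constant. It remains open to find the leading constant of the depth for unequal orders, and to decide whether a polynomial time learner can work with $O(N\log N)$ strings.

## Appendix: Depth and Identification

We first bound the depth by an entropy argument and then construct machines that meet the bound. The last two parts treat random training sets.

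### Properties of Linked Machines

**Property 1** Fix a group $g$ of a linked machine. Join an old letter $a$ to a new letter $b$ when some transition leads from $(a,g)$ to $(g,b)$. This bipartite graph is a cycle of length eight. □

To see this, identify $a$ with its row $f$, whose neighbors are $(0,f(0))$ and $(1,f(1))$. The cycle appears in Lemma 3 of (Giles et al., 1994). It follows that every state has two successors and two predecessors, and that the predecessors share a group. Under uniform inputs the state is a Markov chain with a doubly stochastic matrix $P$.

### A Proof that Linked Machines Mix Rapidly

We use the chain rule for entropy in the order in which bits leave the registers. Decompositions of this kind are familiar from card shuffling (Morris, 2009).

**Lemma 1** Run the chain $P$, or its transpose, from any initial distribution. Let $\Delta(k)=n+m-H(x(k))$, where $H$ is entropy in bits. Then $\Delta(k+r)\le\Delta(k)/2$. □

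**Proof:** Consider $P$, and put $\epsilon(k)=2-H(a(k)\mid g(k))$. Given the group, the old letter and its row $f$ determine each other. The input is uniform and independent of the state, so
$$H(b\mid g)=1+\tfrac12H(f(0)\mid g)+\tfrac12H(f(1)\mid g)\ge1+\tfrac12H(a\mid g).\tag{1}$$
Consequently
$$\Delta(k)-\Delta(k+1)=H(b(k)\mid g(k))-H(a(k)\mid g(k))\ge\epsilon(k)/2.\tag{2}$$

For $k\le t<k+r$, let $c_t$ consist of the bits of $x(k)$ discarded at step $t$, and let $|c_t|\in\{1,2\}$ be their number. These pieces partition $x(k)$. The piece $c_t$ is part of $a(t)$, and all later pieces are part of $g(t)$. Hence
$$\Delta(k)=\sum_t\big(|c_t|-H(c_t\mid c_{t+1},\dots,c_{k+r-1})\big)\le\sum_t\big(|c_t|-H(c_t\mid g(t))\big)\le\sum_t\epsilon(t).$$
The last step uses $H(a(t)\mid g(t))\le H(c_t\mid g(t))+2-|c_t|$. By (2), the final sum is at most $2(\Delta(k)-\Delta(k+r))$. This proves the claim for $P$.

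For the transpose, the registers shift in the other direction, and $a$ is a uniform neighbor of $b$ on the cycle of Property 1. Rotating the cycle by one place exchanges its two sides. Thus $H(a\mid g)\ge1+\frac12H(b\mid g)$, and the argument applies with $a$ and $b$ exchanged.

Q.E.D.

**Lemma 2** A linked machine has a path of length $2r(\lfloor\log(n+m)\rfloor+1)$ from any state to any state. Moreover, $P^t(x,x')\ge1/(4N)$ for all $x,x'$ and all $t\ge\tau$. □

**Proof:** By Lemma 1, the distributions $\alpha=P^{jr}(x,\cdot)$ and $\beta=P^{jr}(\cdot,x')$ have entropy at least $\log N-(n+m)2^{-j}$. For $j=\lfloor\log(n+m)\rfloor+1$ this exceeds $\log N-1$. Each support then has more than $N/2$ states, so the supports meet.

For $j=\tau/(2r)$ each entropy is at least $\log N-1/8$. By Pinsker's inequality, each distribution is within total variation distance $\sqrt{(\ln2)/16}<1/4$ of uniform. Therefore $\sum_q\min(\alpha(q),\beta(q))\ge1/2$, and Cauchy–Schwarz gives
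$$P^\tau(x,x')=\sum_q\alpha(q)\beta(q)\ge\sum_q\min(\alpha(q),\beta(q))^2\ge\frac1{4N}.$$
For larger $t$, condition on the first $t-\tau$ steps.

Q.E.D.

### Constructing FMMs of Large Depth

Let $n=m\ge2$. A state is now a word of $n$ letters, and a group is a word of $n-1$ letters.

The idea is as follows. If the old letter can be predicted from the group, the machine can force the next output by giving that letter a constant row. Two forced outputs can record one letter for later prediction. The number of forced steps then halves every $n$ steps, as Lemma 1 allows. The difficulty is that the machine must read the time from its group, whatever inputs it receives. We use a run of ones as a marker, as in prefix-synchronized codes (Gilbert, 1960). A short key, chosen afresh in each round, prevents false markers.

Put
$$\ell=\lceil3\log n\rceil,\qquad R=\Big\lfloor\log\frac n{12\ell}\Big\rfloor,\qquad T=Rn-2,$$
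and assume $R\ge1$. Then $n\ge24\ell$ and $\ell\ge6$.

**Definition 3** A *shift path* starts at $q_0$ and at each step discards the oldest letter and appends an arbitrary letter. A *rule* is a pair $(a,y)$ consisting of a letter and a bit. A step *obeys* the rule if its old letter differs from $a$ or its new output bit is $y$. A *program* assigns a rule to each pair $(t,g)$, where $1\le t\le T$ and $g$ is a group. We write $\mathcal G_t$ for the set of groups that occur at step $t$ of shift paths obeying the program at all earlier steps. □

A program may depend on the time. To turn it into a machine, we make the sets $\mathcal G_t$ disjoint. Form the *ring* of $g$ by appending a 1 to its output bits and reading the result cyclically. Let $w(g)$ be the length of the longest run of ones in the ring. Reversing the word $g$ does not change $w(g)$.

**Lemma 3** For each $h\in\{2\ell,2\ell+2\}$ there is a program for which $\mathcal G_1,\dots,\mathcal G_T$ are pairwise disjoint. For $g\in\mathcal G_t$, it satisfies $w(g)=t$ if $t<h$, and $w(g)\in\{h,h+1\}$ if $t\ge h$. □

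**Proof:** *Zone lengths.* Let $\theta=2+1/(\ell-1)$. Define $\kappa_{R+1}=5$ and $\kappa_i=\lceil\theta\kappa_{i+1}\rceil+3$ for $i=R,\dots,1$. Put $z_i=\ell\kappa_i$. We have $\kappa_i+4\le\theta(\kappa_{i+1}+4)$ and $R\le(\ell-1)/2$, so
$$\kappa_1\le9\theta^R\le9e^{1/4}2^R\le12\cdot2^R.$$
Thus $z_1\le n$. The recursion also gives
$$(\kappa_i-\kappa_{i+1})(\ell-1)\ge z_{i+1}+2\ell.\tag{3}$$

*Layout.* View the state as a circular tape with cells $0,\dots,n-1$. At each step a head replaces the old letter in one cell by the new letter and moves to the next cell. The group is the content of the other cells, read from just after the head. We start the head at cell 2 and regard cells 0 and 1 as already written. The $T$ steps then form rounds $1,\dots,R$, each ending at cell $n-1$.

Round $i$ has three zones.

- The *header* occupies $[0,z_{i+1})$. Its output bits are to be
$$00\,1^h\,00\,\langle i\rangle\,0\,\langle i\rangle\,0,$$
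padded with zeros. Here $\langle i\rangle$ is $i$ written in $\ell-1$ binary digits, and $1^h$ is the *marker*. This fits because $h+2\ell+4\le5\ell$.
- The *record* occupies $[z_{i+1},z_i)$. Its output bits are to form blocks of $\ell-1$ data bits followed by a zero. The data are the $z_{i+1}$ input bits of the new header and the $2\ell$ bits of a *key*, padded with zeros. They fit by (3).
- The *free zone* occupies $[z_i,n)$.

The key is the lexicographically first word $c_0\cdots c_{\ell-1}$ of letters that agrees in at least one position with every block of $\ell$ consecutive letters lying in $[z_i,n)$ at the start of the round. Such a word exists. There are at most $n$ blocks, and a random word disagrees everywhere with a given block with probability $(3/4)^\ell<1/n$.

*Rules in the header and record.* At a cell $j<z_i$, the desired output bit is a function of $i$, $j$ and the group. Indeed, while the record is being written, the group contains both the new header and the untouched free zone.

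The old letter is also such a function, provided the previous round was written as intended. In round 1 it is $(0,0)$. In a later round, cell $j$ belongs to the previous header, so its output bit is known. Its input bit is stored in the previous record, which occupies $[z_i,z_{i-1})$ and has not yet been overwritten.

We take as the rule this predicted letter together with the desired bit. By induction, every obeying path writes all headers and records as intended.

*Rules in the free zone.* Read the key from the current record. Let $\mu$ be the number of consecutive output ones immediately before the head. If $\mu<\ell$, use the rule $(c_\mu,0)$; otherwise use any rule.

Suppose an obeying path wrote a run of at least $\ell$ ones in this zone, beginning at cell $j$. The preceding output is zero, even for $j=z_i$, because the record ends in zero. For some $\nu<\ell$ the old letter in cell $j+\nu$ is $c_\nu$. At that cell $\mu=\nu$, so the rule forces a zero, a contradiction. Thus every run of ones written within a round, other than the marker, has length at most $\ell-1$.

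*Reading the time.* The ring consists of the output bits of the tape, with a 1 in the cell under the head. For $t<h$ its only run is the unfinished first marker, of length $t$.

For $t\ge h$, cells $2,\dots,h+1$ of the ring contain ones. Each of the cells $0,1,h+2,h+3$ contains zero unless it is under the head. The run containing the marker therefore has length $h$, or length $h+1$ if the head is at cell 1 or $h+2$. Any other run consists of at most a newly written piece, the head, and an old piece. Its length is at most $2\ell-1<h$.

The longest run is thus unique. If its length is $h$, it is the marker. If its length is $h+1$, deleting the head leaves the marker. Hence the group determines the position of the head.

If the head has passed the first counter, that counter reads $i$. Otherwise the second counter is untouched and reads $i-1$, including in round 1. The group therefore determines the round, and with it $t$.

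Q.E.D.

One program accounts for half of the depth. The other half comes from running a second program backward in time.

**Lemma 4** Some linked $(n,n)$-machine has depth at least $2Rn-2\ell-5$. □

**Proof:** Take the programs of Lemma 3 for $h=2\ell$ and $h'=2\ell+2$, with sets $\mathcal G_t$ and $\mathcal G'_t$. Let $\mathcal F$ be the union of all $\mathcal G_t$. Let $\mathcal B$ consist of the reversals of the groups in $\mathcal G'_t$ for $h'\le t\le T$. These two sets are disjoint, because $w\le2\ell+1$ on $\mathcal F$ and $w\ge2\ell+2$ on $\mathcal B$.

We assign rows as follows.

- If $g\in\mathcal G_t$ has rule $(a,y)$ at time $t$, give the state $(a,g)$ the constant row $y$.
- Suppose the reversal of $g$ lies in $\mathcal G'_t$, with $t\ge h'$, and has rule $(b,y)$ at time $t$. Write $b=(u_0,y_0)$. Exactly two rows satisfy $f(u_0)=y_0$. Give them to the two states of $g$ whose old letters have output bit $y$.

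By Lemma 3, each group receives at most one instruction. We can therefore complete the assignment to a linked machine.

Fix a shift path obeying the second program for $h'-1$ steps, and let $x^*$ be the reversal of its final state. Then $x^*\ne q_0$. Consider any path of the machine from $q_0$ to $x^*$, and let $d\ge1$ be its length. By induction it obeys the first program, so its first $\min(d,T)$ groups lie in $\mathcal F$.

Now read this path backward, reverse each state as a word, and append the result to the fixed path of $h'-1$ steps. Reversal exchanges old and new letters, so we obtain a shift path. The second instruction says that the machine can append $b$ only when it discards a letter with output bit $y$. After reversal this is precisely the rule $(b,y)$. By induction the shift path obeys the second program. Hence the last $\min(d,T-h'+1)$ groups of the original path lie in $\mathcal B$.

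No step belongs to both parts. Therefore $d\ge2T-h'+1=2Rn-2\ell-5$.

Q.E.D.

**Theorem 1** Every minimal order $(n,m)$-machine has depth at most $2r(\log(n+m)+1)$. For $n=m\ge2$, the largest depth satisfies
$$2n(\log n-\log\log n-7)\le D(n)\le2n(\log n+2),$$
so $D(n)=(1+o(1))\log N\log\log N$. There are two inequivalent minimal order $(n,n)$-machines that agree on all strings shorter than $D(n)$. □

**Proof:** The upper bounds follow from Lemma 2. The lower bound needs proof only when it is positive. Since $\ell\le4\log n$, we have $R>\log n-\log\log n-6.6$, so in that case $R\ge1$. Then $2\ell+5\le n/8$, and Lemma 4 gives the bound.

Take a machine with a state at distance $D(n)$ from $q_0$. Its two predecessors share a group and have distance at least $D(n)-1$. Exchanging their rows gives another linked machine. No string shorter than $D(n)$ consults either row. The machines are inequivalent, since they disagree the first time a changed entry is used.

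Q.E.D.

### The Number of Sets that a Random Walk Rarely Meets

Fix a linked machine and a nonempty set $K$ of transitions. Start from a uniform state, apply uniform inputs, and let $p(K)$ be the probability that one of $e(1),\dots,e(r)$ lies in $K$. Each $e(j)$ is uniform on the $2N$ transitions.

For $e\in K$, let $\gamma(e)$ be the least $j\ge1$ for which there is a walk of consecutive transitions $e_0,\dots,e_j=e$ with $e_0\in K$. Define the *weight*
$$s(K)=\sum_{e\in K}\min(r,\gamma(e)).$$
We show that sets of large weight are met often, and that there are few sets of small weight.

**Lemma 5** $\displaystyle p(K)\ge\frac{s(K)}{4N}+\frac r{16N}$. □

**Proof:** If $e(j)=e\in K$ and $j\le\min(r,\gamma(e))$, then step $j$ is the first visit to $K$. These $s(K)$ events are disjoint, so $p(K)\ge s(K)/(2N)$. It remains to prove $p(K)\ge r/(8N)$ and average the two bounds.

Fix $e\in K$ and condition on a visit to $e$, at a time we call 0. A return at time $i$ prescribes $u(i-n),\dots,u(i)$. For $i\le n$ it has probability at most $2^{-i}$.

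Suppose $n<i<r$, so that $r=m$. The two visits also prescribe all of $y(-m),\dots,y(i-1)$. Among the times $1,\dots,i-n-1$, take $\lfloor(i-n-1)/(n+1)\rfloor$ disjoint blocks of $n+1$ consecutive steps. At the last step $k$ of a block, substitute the prescribed outputs into $y(k)=\lambda(x(k),u(k))$. This gives a condition on the inputs of that block alone.

Once $u(k-n+1),\dots,u(k-1)$ are fixed, the two values of $u(k-n)$ give two states of one group. They cannot both have the constant row $y(k)$. The condition therefore holds with probability at most $3/4$. The blocks and the last $n+1$ inputs are independent, so the expected number of returns before time $r$ is at most
$$\sum_{i=1}^n2^{-i}+(n+1)2^{-(n+1)}\sum_{j\ge0}(3/4)^j\le3.$$

The expected number of visits to $e$ in $r$ steps is $r/(2N)$. By conditioning on the first visit, it is also at most $4p(\{e\})$. Hence $p(K)\ge r/(8N)$.

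Q.E.D.

The next proof adapts the usual spanning tree count of connected sets. The shift register enters through one fact: a transition on a short cycle has a short description.

**Lemma 6** At most $2^{7s}$ sets have weight $s$. □

**Proof:** For each $e\in K$ with $\gamma(e)<r$, choose a *parent* in $K$ from which $e$ is reached in $\gamma(e)$ steps. The parent and $\gamma(e)$ input bits determine $e$. Each component of the parent graph either is a tree with a parentless root or contains exactly one cycle. In the second case, choose a root on the cycle and delete its parent link.

A parentless root has weight $r$ and is described by $n+m+1\le2r+1$ bits. A root on a cycle lies on a closed walk whose length $\nu$ is at most the weight of its component. Repeating that walk produces a periodic sequence of letters, so the $\nu$ letters of one period determine the root. With a stop-or-continue flag after each letter, this takes $3\nu$ bits.

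Encode a component by one bit for the type of root, the description of the root, a depth-first traversal of the tree, and one bit saying whether another component follows. In the traversal, announce each child $e$ by a 1, followed by its $\gamma(e)$ input bits with flags. Close each node by a 0.

A node other than the root costs $2\gamma(e)+2\le4\gamma(e)$ bits. The remaining cost of the component is at most $2r+4\le6r$ in the first case, and is $3\nu+3$ in the second. Each component thus costs at most seven times its weight. The code is prefix-free and determines $K$, so Kraft's inequality gives the claim.

Q.E.D.

**Lemma 7** Let $0<\eta<1$ and $W>0$. Suppose that to each nonempty $K$ corresponds an event of probability at least $p(K)/W$. In
$$M\ge24NW\big(1+\ln(1/\eta)/r\big)$$
independent trials, every one of these events occurs at least once, with probability at least $1-\eta$. □

**Proof:** By Lemma 5, $Mp(K)/W\ge6s(K)+\ln(1/\eta)$. By Lemma 6, the probability of missing some event is at most $\eta\sum_{s\ge1}2^{7s}\exp(-6s)<\eta$.

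Q.E.D.

### Minimal Order FMM Identification from Random Strings

**Theorem 2** Let the target be any minimal order $(n,m)$-machine, and let $L\ge2\tau$ and $0<\eta<1$. Draw $M$ labeled random strings as in Section 3.2.

(a) If $M\ge768N(r+\ln(1/\eta))$, then with probability at least $1-\eta$ no other $(n,m)$-machine is consistent with them.

(b) If $M\ge96NL(1+\ln(1/\eta)/r)$, then with probability at least $1-\eta$ the propagation procedure recovers the target. □

**Proof:** By Lemma 2, for $t\ge\tau$ the distribution of $x(t+1)$ is at least one quarter of the uniform distribution. For the target started at $q_0$, this gives
$$\Pr\big[\text{one of }e(t+1),\dots,e(t+r)\text{ lies in }K\big]\ge p(K)/4.\tag{4}$$

(a) Any other machine is specified by the nonempty set $K$ of entries at which its table differs from the target. Run both machines on the same inputs, with outputs $y$ and $y'$. If the outputs agree at steps $t-r+1,\dots,t+r$, then the states agree at steps $t+1,\dots,t+r$. None of the transitions at those steps can then lie in $K$. By (4),
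$$\sum_{k=t-r+1}^{t+r}\Pr[y(k)\ne y'(k)]\ge p(K)/4.$$
The interval $(\tau,L]$ contains at least $\lfloor L/(4r)\rfloor\ge L/(8r)$ disjoint windows of $2r$ steps. The machines therefore label a random string differently with probability at least $p(K)/(32r)$. Apply Lemma 7 with $W=32r$.

(b) Let $A_K$ be the event that a random string first meets $K$ at its last step. Summing over the length, we find that $\Pr[A_K]$ is $1/L$ times the probability of meeting $K$ within $L$ steps. By (4), it is at least $p(K)/(4L)$. By Lemma 7 with $W=4L$, with probability at least $1-\eta$ the training set contains a string from every $A_K$.

Suppose the procedure then stopped with a nonempty set $K$ of unknown entries. A string in $A_K$ would have advanced to its last step and supplied an entry of $K$. This is a contradiction.

Q.E.D.

### A Proof that Fewer Random Strings Do Not Suffice

A label can depend on many entries of the table. We construct a family in which it almost always depends on at most one unknown bit, and then use a coupon collector argument.

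**Theorem 3** Let $n=m\to\infty$, $L\le N^{1/10}$ and $M\le(N\ln N)/100$. For every learner there is a minimal order target that it identifies from $M$ labeled random strings with probability $o(1)$. □

**Proof:** Start from the machine
$$y(k)=\bar u(k)\,u(k-n)+u(k)\,y(k-n).\tag{5}$$
It is linked, since the two values of each row are the two bits of the old letter.

Put $v=\lfloor n/5\rfloor$. Let $U$ consist of the words $0^{v+1}1\sigma1\cdots1$ of length $n-1$, where $\sigma\in\{0,1\}^v$. Each ends in 1 and contains $0^{v+1}$ only at its start. Hence occurrences of words of $U$ at different positions cannot overlap.

Let $\Gamma$ be the set of $2^v$ groups whose inputs form a word of $U$ and whose outputs are all ones. For $S\subseteq\Gamma$, complement the output of (5) on the groups of $S$. This gives pairwise inequivalent linked machines. Choose $S$ uniformly.

Under (5), letters in different residue classes modulo $n$ are independent. By induction, each of the letters $(0,1)$ and $(1,1)$ has probability at most $1/4$ at any time. Thus, for $g\in\Gamma$ and any $t$, the machine (5) satisfies
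$$\Pr[g(t)=g]\le4^{-(n-1)}=4/N.\tag{6}$$

For a string of length $k$, let $t\le k$ be the first step, if any, at which (5) has its group in $\Gamma$. Call the string *bad* if at some later step the preceding $n-1$ inputs again form a word of $U$. The second occurrence uses only fresh inputs. By (6), a string is bad with probability at most
$$\frac{4L2^v}{N}\cdot L2^v2^{1-n}\le8N^{-11/10}.$$
With probability $1-o(1)$, no training string is bad.

Say that the string *tests* $g$ if $g(t)=g$, $k=t+jn$ for some $j\ge0$, and $u(t+in)=1$ for $1\le i\le j$. This notion does not depend on $S$, and a string tests at most one group.

On a string that is not bad, the target follows (5) at every step except possibly $t$. A change in $y(t)$ is passed on only at steps $t+n,t+2n,\dots$, and only while the inputs there are ones. The label is therefore independent of $S$ unless the string tests some $g$. In that case it depends only on whether $g\in S$.

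By (6), a random string tests a given $g$ with probability at most
$$\frac1L\sum_{t=1}^L\frac4N\sum_{j\ge0}2^{-j}=\frac8N.$$
The number $Z$ of untested groups has mean at least $2^v(1-8/N)^M\ge N^{1/50-o(1)}$. Since a string tests at most one group, the events that two given groups are untested have nonpositive covariance. Hence $\operatorname{Var}Z\le\mathbb EZ$, and $Z\to\infty$ in probability.

Condition on a training set with no bad string and on its labels. The $Z$ untested bits of $S$ remain independent and uniform, so any learner succeeds with probability at most $2^{-Z}$. Its success probability averaged over $S$ is $o(1)$, and the same bound holds for some $S$.

Q.E.D.
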